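# Non-Stochastic Control from the Loss Alone: A Square-Root Entropy Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear dynamical system with adversarial perturbations and adversarial convex costs, whose controller sees its scalar loss and nothing else, not even the state. We show that this problem is governed by the spectral quantity $\Psi(A)=\sum_i\sqrt{\ln^+|\lambda_i(A)|^2}$. If $\Psi(A)$ is below a constant, an efficient controller keeps the average cost bounded. If $A$ is normal and $\Psi(A)$ is above a larger constant, every controller can be made to diverge. For quadratic costs with an adversarial scale in $[1,\kappa]$, the threshold is exactly $2\pi/\ln\kappa$ in the limit of many weakly unstable modes. In the stabilizable regime we determine the minimax cost of normal systems up to constant factors, and we extend the upper bound to unknown dynamics.

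## 1 Introduction

An agent in reinforcement learning or control receives two signals: an observation, which tells it where it is, and a loss, which tells it how well it is doing. Gradu, Hallman and Hazan [10] showed that the second signal can be very weak. One scalar loss per step suffices to control a linear dynamical system (LDS) with sublinear regret, even when the costs and perturbations are adversarial.

Their controller and its successors still rely on the first signal. They read the state, or a linear function of it, to stabilize the system and to reconstruct the perturbations. In problems such as beam alignment and source seeking, however, the loss is the only sensor. The controller must then locate the state by probing a cost function it does not know, while the dynamics amplify whatever it has not yet learned.

This paper asks which systems can be controlled from the loss alone, and at what cost. For feedback over a communication channel, the data-rate theorem answers the corresponding question in terms of the entropy $\sum_i\ln^+|\lambda_i(A)|$. We find that bandit feedback obeys a different law.

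### 1.1 Our Results

The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad \|w_t\|\le W,$$
and the controller observes only the numbers $c_t(x_t,u_t)$. The costs are convex and adversarial, and need not be smooth. Apart from an unknown offset in $[0,\sigma]$, they are within a factor $\kappa>1$ of $\|x\|^2+\|u\|^2$. Define the *square-root entropy*
$$\Psi(A)=\sum_{i:\,|\lambda_i(A)|>1}\sqrt{\ln|\lambda_i(A)|^2}.$$

**Theorem 1.1 (Informal Statement).** *There are constants $0<\psi_\star<\psi^\star$, depending only on $\kappa$ and on the norm and controllability parameters of the system, with the following properties.*

1. *If $\Psi(A)<\psi_\star$, an efficient controller keeps the expected average cost bounded.*
2. *If $A$ is normal and $\Psi(A)>\psi^\star$, the state can be made to grow exponentially under every controller.*

*With a smaller $\psi_\star$ and an inefficient identification phase, the first claim also holds for **unknown** systems.*

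So $\Psi$ decides, up to constants, whether all systems with a given spectrum can be controlled. For the most basic family of costs the two constants meet.

**Theorem 1.2 (Informal Statement).** *Let $A$ be normal, $B=I$, and $c_t=\theta_t\|x\|^2+\|u\|^2$ with adversarial $\theta_t\in[1,\kappa]$. As the spectral radius of $A$ tends to $1$, the boundary of stabilizability is*
$$\Psi(A)=\frac{2\pi}{\ln\kappa}.$$

For $A=\lambda I_n$ the critical rate is $\ln\lambda=(2\pi^2+o(1))/(n\ln\kappa)^2$. In particular, there are systems of arbitrarily small entropy that cannot be stabilized.

**Theorem 1.3 (Informal Statement).** *Let $A$ be normal with $\Psi(A)\le\psi_\star/2$. The minimax average cost in excess of the offsets is $\Theta(W^2/s_\star^2)$, where $s_\star$ is the largest $s\le1$ with $\Psi(e^sA)\le\psi_\star$ and $\sigma s^2\Psi(e^sA)\le W^2$.*

For orthogonal $A\in\mathbb R^{n\times n}$ this cost is $\Theta(n^4W^2+(n\sigma)^{4/5}W^{2/5})$. For unstable $A$ it is of order $\sigma\Psi(A)$ in the limit $W\to0$.

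**Techniques.** The following intuition explains the square root. Suppose mode $i$ carries a share $\alpha_i$ of the estimation error and a share $\alpha_i'$ of the probing energy. One loss then reveals about $\alpha_i\alpha_i'$ nats about that mode, and this must exceed $\ln|\lambda_i|$. Cauchy–Schwarz gives $\sum_i\sqrt{\ln|\lambda_i|}\lesssim1$.

Our controller is a clipped bandit gradient method, preconditioned by the solution of a Lyapunov equation. A majorization argument bounds its probing cost by $\Psi(A)$ for every matrix $A$.

For the lower bound, the difficulty is that one loss carries unbounded Fisher information when the state is near the origin. We use a Hardy inequality to bound the new information by the information already collected. The remainder term in that inequality gives the exact constant.

**Paper outline.** Section 2 defines an auxiliary bandit problem, which Section 3 solves. Section 4 sets up the control problem, and Sections 5 and 6 treat known and unknown systems. Section 7 proves the lower bounds, and Section 8 the exact threshold.

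### 1.2 Related Work

**Non-stochastic and bandit control.** The adversarial model was introduced in [2] and extended to unknown systems in [12]. Bandit feedback was first studied in [10, 5], and $\tilde O(\sqrt T)$ regret for well-conditioned costs was obtained in increasing generality in [5, 21, 19, 20]. All of these controllers observe the state or a linear output.

**Control with limited information.** Data-rate theorems appear in [22, 16]. Li et al. [15] relate stabilizability under nonlinear sensing to a directed information rate. The closest impossibility result is that of Ding, Peres, Ranade and Zhai [7]: a scalar system observed through multiplicative noise cannot be stabilized if it grows fast enough. Kjellqvist [14] obtains finite gain for a scalar integrator from exact measurements of $|x_t|$. To our knowledge, the square-root law has not appeared before.

**Extremum seeking.** Stabilization from a scalar performance signal is studied in [25, 17], mainly through averaging for continuous-time systems with fast dithers. In our setting there is one evaluation per step, and an adversary changes the cost between evaluations.

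**Bandit convex optimization.** We use the one-point gradient estimate of [8], probes shaped by the regularizer as in [1], and iterates propagated through known dynamics as in [11]. Adapting the scale of the probes resembles the zooming of [4]. Square-root allocations of probing energy occur in the analysis of static quadratic bandits [24]; see also [18].

**Statistical tools and identification.** Our lower bounds start from the integration by parts behind the van Trees inequality [9]. The least informative density on an interval, and the minimax use of its score, are classical [3, 13]. Identification by rapidly growing inputs is taken from [6], where the state is observed.

## 2 Preliminaries

Norms are Euclidean or spectral, and $\|x\|_Q^2=x^\top Qx$. Eigenvalues are counted with algebraic multiplicity. Let $\nu(A)=\max_i\sqrt{\ln^+|\lambda_i(A)|^2}$ be the largest term of $\Psi(A)$. Note that $\Psi(A^L)=\sqrt L\,\Psi(A)$, and that $s\mapsto\Psi(e^sA)$ is continuous and nondecreasing.

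**Bandit convex optimization (BCO) with a runaway minimizer.** Let $F$ be a known linear map on a Euclidean space $U$, with $\|F\|\le M$ and $M\ge1$. A hidden point evolves by
$$\xi_0=0,\qquad \xi_{j+1}=F\xi_j+\omega_j.$$
In round $j\ge1$ the learner plays $a_j\in U$ and observes $y_j=f_j(\xi_j+a_j)$. Each $f_j:U\to[0,\infty)$ is convex and satisfies
$$b_j+\|x\|^2-\tau_j\le f_j(x)\le b_j+\beta\|x\|^2+\tau_j \tag{2.1}$$
for all $x$, where $b_j\in[0,\sigma]$, $\tau_j\ge0$ and $\beta\ge1$.

The quantities $\omega_{j-1},f_j,b_j,\tau_j$ are hidden. They may depend on everything before round $j$, but not on the learner's randomness in round $j$. We assume that $\mathbb E\tau_j$ and $\mathbb E\|\omega_j\|^2$ are finite.

## 3 An Algorithm for BCO with a Runaway Minimizer

The algorithm maintains an estimate $\hat\xi_j$ and a scale $Y_j$. The scale sets both the size of the probe and the level at which the loss is clipped.

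> **Algorithm 1: BCO with a runaway minimizer**
>
> **Input:** $F,M,\beta,\sigma$, and $r>1$ such that every eigenvalue of $rF$ has modulus greater than $1$.
>
> Set $Q=\sum_{i\ge1}((rF)^{-i})^\top(rF)^{-i}$, $\;D=(I+Q)^{-1}$, $\;K=420\beta M^2$, $\;\hat\xi_1=0$, $\;Y_1=K\sigma$.
>
> For $j=1,2,\dots$:
> 1. Sample $p_j\sim\mathcal N(0,Y_jD^{1/2})$, play $p_j-\hat\xi_j$, and observe $y_j$.
> 2. Set $\Delta_j=4\min\{y_j/Y_j,1\}\,D^{1/2}p_j$, or $\Delta_j=0$ if $Y_j=0$.
> 3. Set $\hat\xi_{j+1}=F(\hat\xi_j+\Delta_j)$ and $Y_{j+1}=K(\sigma+y_j+\|p_j\|^2)$.

Write $z_j=\xi_j-\hat\xi_j$ for the error. In this section $\lesssim$ and $O(\cdot)$ hide constants that depend only on $\beta$ and $M$.

**Theorem 3.1.** *There is $\psi_0=\psi_0(\beta,M)>0$ such that, if $\Psi(rF)\le\psi_0$, then for every $N$,*
$$\sum_{j\le N}\mathbb E\big[\|z_j\|^2+\|p_j\|^2\big]\lesssim\sigma\Psi(rF)N+\sum_{j\le N}\mathbb E\tau_j+\Big(1+\frac{r^2\|Q\|}{r^2-1}\Big)\sum_{j<N}\mathbb E\|\omega_j\|^2.$$

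Section 3.1 treats the preconditioner and the scale, Section 3.2 bounds the progress of one round, and Section 3.3 sums over rounds.

### 3.1 Notation and Basic Results

Let $\mathbb E_j$ denote expectation over $p_j$ given everything chosen earlier. Put $\psi=\operatorname{tr}D^{1/2}$, so that $\mathbb E_j\|p_j\|^2=\psi Y_j$. We set $z_0,p_0,\Delta_0,y_0,\tau_0$ to zero. For $j\ge1$,
$$y_j=f_j(z_j+p_j),\qquad z_j=F(z_{j-1}-\Delta_{j-1})+\omega_{j-1}.$$
Finally, let $h_j=\tau_j+\tau_{j-1}+\|\omega_{j-1}\|^2$.

**Lemma 3.2.** *We have $\psi\le\Psi(rF)$. Moreover, for all $x,\omega\in U$,*
$$\|Fx+\omega\|_Q^2\le\|x\|_{I+Q}^2+\frac{r^2\|Q\|}{r^2-1}\|\omega\|^2. \tag{3.1}$$

*Proof.* By definition, $(rF)^\top Q(rF)=I+Q$. Combined with $\|a+b\|_Q^2\le r^2\|a\|_Q^2+\frac{r^2}{r^2-1}\|b\|_Q^2$, this gives (3.1).

The matrix $H=Q^{1/2}(rF)Q^{-1/2}$ has the same eigenvalues $\mu_i$ as $rF$, and $H^\top H=I+Q^{-1}$. Let $\varsigma_i>1$ be its singular values. The eigenvalues of $D$ are then $1-\varsigma_i^{-2}\le\ln\varsigma_i^2$.

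Weyl's theorem [23] states that, for an invertible matrix, $(\ln\varsigma_i)_i$ majorizes $(\ln|\mu_i|)_i$. Both vectors are nonnegative here, and the square root is concave. Hence
$$\psi\le\sum_i\sqrt{\ln\varsigma_i^2}\le\sum_i\sqrt{\ln|\mu_i|^2}=\Psi(rF).\qquad\square$$

**Lemma 3.3.** *For every $j\ge1$, $\|z_j\|^2\le52M^2(Y_j/K+h_j)$.*

*Proof.* By (2.1), $\|z_{j-1}+p_{j-1}\|^2\le y_{j-1}+\tau_{j-1}$. Since $D\preceq I$, we also have $\|\Delta_{j-1}\|\le4\|p_{j-1}\|$. Therefore
$$\|z_{j-1}-\Delta_{j-1}\|^2\le\big(\sqrt{y_{j-1}+\tau_{j-1}}+5\|p_{j-1}\|\big)^2\le26(Y_j/K+\tau_{j-1}).$$
Now use $\|z_j\|^2\le2M^2\|z_{j-1}-\Delta_{j-1}\|^2+2\|\omega_{j-1}\|^2$. $\square$

### 3.2 Properties of the gradient estimator

**Lemma 3.4.** *If $\psi\le1/(8\beta)$, then*
$$\mathbb E_j\|z_j-\Delta_j\|_{I+Q}^2\le\|z_j\|_Q^2-\|z_j\|^2+O(\psi Y_j+h_j).$$

*Proof.* We drop the index $j$. If $Y=0$, the claim follows from Lemma 3.3. Otherwise let $P=YD^{1/2}$ and $g=\min\{y,Y\}P^{-1}p$, so that $\Delta=4Dg$. Expanding the square gives
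$$\mathbb E_j\|z-\Delta\|_{I+Q}^2\le\|z\|_Q^2+\|z\|^2-8\,\mathbb E_j\langle g,z\rangle+16\psi Y. \tag{3.2}$$

The function $\min\{f,Y\}$ is bounded and Lipschitz, because $f$ is convex with bounded sublevel sets. Gaussian integration by parts therefore gives
$$\mathbb E_jg=\mathbb E_j\big[\mathbf 1\{y<Y\}\nabla f(z+p)\big].$$
By convexity and (2.1),
$$\langle\nabla f(z+p),z\rangle\ge f(z+p)-f(p)\ge\tfrac12\|z\|^2-(\beta+1)\|p\|^2-2\tau.$$
Hence
$$\mathbb E_j\langle g,z\rangle\ge\tfrac12\|z\|^2\,\mathbb P_j(y<Y)-(\beta+1)\psi Y-2\tau.$$

Suppose first that $h<Y/K$. By Lemma 3.3, (2.1) and $\sigma\le Y/K$,
$$y\le(2+208\beta M^2)Y/K+2\beta\|p\|^2\le Y/2+2\beta\|p\|^2.$$
Markov's inequality then gives $\mathbb P_j(y\ge Y)\le4\beta\psi\le\frac12$. If instead $h\ge Y/K$, Lemma 3.3 gives $\|z\|^2\le104M^2h$.

In both cases $\mathbb E_j\langle g,z\rangle\ge\frac14\|z\|^2-O(\psi Y+h)$. Substituting this into (3.2) proves the lemma. $\square$

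### 3.3 Proof of Theorem 3.1

Let $\mathsf Z=\sum_{j\le N}\mathbb E\|z_j\|^2$ and $\mathsf Y=\sum_{j\le N}\mathbb EY_j$. Both are finite by induction. Let $\mathsf B$ be the sum of the last two terms in the theorem.

By Lemma 3.4 and (3.1), the potentials $\mathbb E\|z_j-\Delta_j\|_{I+Q}^2$ telescope, and we obtain
$$\mathsf Z\lesssim\psi\mathsf Y+\mathsf B.$$
By (2.1), $Y_{j+1}\lesssim\sigma+\tau_j+\|z_j\|^2+\|p_j\|^2$, so
$$\mathsf Y\lesssim\sigma N+\mathsf Z+\psi\mathsf Y+\mathsf B.$$
If $\psi_0$ is small enough, these two bounds imply $\mathsf Y\lesssim\sigma N+\mathsf B$. The left side of the theorem equals $\mathsf Z+\psi\mathsf Y\lesssim\sigma\psi N+\mathsf B$, and $\psi\le\Psi(rF)$. $\square$

## 4 Application to Online Control of LDS

Let $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $x_0=0$. At time $t$ the controller chooses $u_t$ from its earlier losses and its private randomness. It then observes $c_t(x_t,u_t)$.

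**Assumption 4.1.** The costs and perturbations are fixed before the interaction, and $\|w_t\|\le W$ with $W>0$. Each $c_t$ is convex, $0\le c_t(0,0)\le\sigma$, and
$$\|x\|^2+\|u\|^2\le c_t(x,u)-c_t(0,0)\le\kappa(\|x\|^2+\|u\|^2).$$
The numbers $\kappa>1$ and $\sigma\ge0$ are known.

**Assumption 4.2.** For some $\kappa_0\ge1$ and $k\ge1$, we have $\|A\|,\|B\|\le\kappa_0$, and the matrix $\mathcal C_k=[B,AB,\dots,A^{k-1}B]$ satisfies $\|(\mathcal C_k\mathcal C_k^\top)^{-1}\|\le\kappa_0$.

The last condition is the strong controllability used in [10, 12]. It gives a right inverse $\mathcal C_k^+$ of norm at most $\sqrt{\kappa_0}$. In Sections 4–7, hidden constants depend only on $\kappa,\kappa_0,k$. They have no further dependence on the dimensions.

**Performance metric.** We measure the excess cost and its minimax rate:
$$\mathcal E_T=\mathbb E\sum_{t=0}^T\big(c_t(x_t,u_t)-c_t(0,0)\big),\qquad \mathcal V=\inf_{\text{controllers}}\ \limsup_{T\to\infty}\ \frac1T\sup_{c,w}\mathcal E_T.$$

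The excess cost bounds the regret against every comparator, including the best control sequence in hindsight. In the other direction, a disturbance-action policy with access to the state can cancel each perturbation within $k$ steps. The regret against that policy is at least $\mathcal E_T-O(W^2T)$.

## 5 Loss-only control of known systems

Fix $s\in(0,1]$. Let $U$ be the spectral subspace of $A$ for the eigenvalues with $|\lambda|>e^{-s/2}$, and let $U'$ be the complementary spectral subspace. Denote the associated projections by $\Pi$ and $\Pi'$. Put
$$L=k+1,\qquad F=A^L|_U,\qquad r=e^{sL}.$$
Then $\Psi(rF)\le\sqrt L\,\Psi(e^sA)$. With $Q$ as in Algorithm 1, define the finite number
$$G_s(A)=\Big(1+\frac{r^2\|Q\|}{r^2-1}\Big)\|\Pi\|^2+\Big(\sum_{i\ge0}\|A^{Li}\Pi'\|\Big)^2\ \ge 1.$$

If $A$ is normal, the projections are orthogonal and $\|Q\|\le1/(e^{sL}-1)\le1/s$. Both $r^2/(r^2-1)$ and the series are then at most $2/s$. Thus
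$$G_s(A)\le7/s^2\quad\text{for normal }A. \tag{5.1}$$

> **Algorithm 2: Loss-Only Controller**
>
> Start Algorithm 1 with $F$, $r$, $M=\kappa_0^L$, $\beta=36\kappa$, and $8\sigma$ in place of $\sigma$. Set $p_0=\Delta_0=0$.
>
> For $j=0,1,\dots$:
> 1. Play $u_{jL}=0$. If $j\ge1$, pass $y_j=8c_{jL}(x_{jL},0)$ to Algorithm 1 and obtain $\Delta_j$.
> 2. Obtain the next probe $p_{j+1}$ from Algorithm 1.
> 3. Play $(u_{jL+k},\dots,u_{jL+1})=\mathcal C_k^+\big(p_{j+1}-A^L(p_j+\Delta_j)\big)$.

After preprocessing, each block takes a constant number of matrix-vector products. We prove a guarantee that tolerates model error, since Section 6 needs it.

**Theorem 5.1.** *There are constants $\psi_\star,\epsilon_\star>0$ such that, if $\Psi(e^sA)\le\psi_\star$, then for all $T\ge1$ Algorithm 2 satisfies*
$$\mathcal E_T\lesssim\sigma\,\Psi(e^sA)\,T+G_s(A)\sum_{t<T}\|w_t\|^2.$$
*No bound on the individual $w_t$ is needed. The same guarantee holds if the algorithm built for $(A,B)$ is run on a system $(\tilde A,\tilde B)$ with*
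$$\|\tilde A-A\|+\|\tilde B-B\|\le\epsilon\le\epsilon_\star/\sqrt{G_s(A)}.$$

*Proof.* Perturbations from time $T$ onward do not affect $\mathcal E_T$, so we set them to zero. Write $\tilde{\mathcal C}_k\mathcal C_k^+=I+\Theta$. Then $\|\Theta\|\lesssim\epsilon$, and we may assume $\|\Theta\|\le\frac12$. Define $z_j\in U$ and $v_j\in U'$ by
$$x_{jL}=z_j+v_j+(I+\Theta)p_j.$$
With $\bar w_j=\sum_{i<L}\tilde A^{L-1-i}w_{jL+i}$, the dynamics give
$$z_{j+1}+v_{j+1}=\tilde A^Lx_{jL}-(I+\Theta)A^L(p_j+\Delta_j)+\bar w_j=A^L(z_j-\Delta_j+v_j)+d_j,$$
where
$$\|d_j-\bar w_j\|\lesssim\epsilon(\|z_j\|+\|v_j\|+\|p_j\|).$$
The vector $d_j$ is determined before $p_{j+1}$ is drawn. Projecting, we get
$$z_{j+1}=F(z_j-\Delta_j)+\Pi d_j,\qquad v_{j+1}=A^Lv_j+\Pi'd_j.$$

Moreover, $y_j=f_j(z_j+p_j)$ for the convex function
$$f_j(x)=8c_{jL}\big((I+\Theta)x+v_j-\Theta z_j,\ 0\big),\qquad x\in U.$$
It satisfies (2.1) with $\beta=36\kappa$, $b_j=8c_{jL}(0,0)$ and $\tau_j=16\kappa\|v_j-\Theta z_j\|^2$. So $z_j$ is the error of Algorithm 1 on a valid instance with $\omega_j=\Pi d_j$. The required moments are finite by induction.

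Let $N=\lfloor T/L\rfloor+1$, $G=G_s(A)$, and
$$X=\sum_{j\le N}\mathbb E\big[\|z_j\|^2+\|v_j\|^2+\|p_j\|^2\big].$$
Young's convolution inequality gives $\sum_{j\le N}\|v_j\|^2\le G\sum_{j<N}\|d_j\|^2$. Taking $\psi_\star=\psi_0/\sqrt L$, Theorem 3.1 now yields
$$X\lesssim\sigma\Psi(e^sA)N+G\sum_{t<T}\|w_t\|^2+G\epsilon^2X.$$
For small $\epsilon_\star$ the last term is absorbed into the left side.

Each state and control in block $j$ has norm $\lesssim\|z_j\|+\|v_j\|+\|p_j\|+\|p_{j+1}\|+\sum_{i<L}\|w_{jL+i}\|$. Hence $\mathcal E_T\lesssim X+\sum_{t<T}\|w_t\|^2$, which completes the proof. $\square$

If $\Psi(A)<\psi_\star$, the hypothesis holds for small $s$. This proves the first part of Theorem 1.1.

**Remark 5.2.** Since $w_t=x_{t+1}-Ax_t-Bu_t$, every control sequence has cost $\gtrsim\sum_{t<T}\|w_t\|^2$. For $\sigma=0$, Algorithm 2 is therefore $O(G_s(A))$-competitive with the best control sequence in hindsight.

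**Remark 5.3.** Stabilization does not require the costs to be minimized at the origin. Suppose only that $c_t\ge0$ is convex and lies between $\|(x,u)\|^2-\sigma$ and $\kappa\|(x,u)\|^2+\sigma$. Take $b_j=0$ and add $8\sigma$ to $\tau_j$. The same proof bounds the time average of $\mathbb E\|(x_t,u_t)\|^2$ by $O(\sigma+G_s(A)W^2)$.

## 6 Loss-only control of unknown systems

Fix $s,\psi,G$. Let $\mathcal S$ be the class of systems of the given dimensions that satisfy Assumption 4.2, $\Psi(e^sA)\le\psi$ and $G_s(A)\le G$. The controller knows $W$ and the parameters of $\mathcal S$, but not the true system $(A,B)\in\mathcal S$.

### 6.1 System identification from losses

The losses determine the state only up to a change of basis. They do reveal which input sequences return the state to the origin, and this suffices.

> **Algorithm 3: Identification with accuracy $\epsilon$**
>
> 1. For each $\mathbf v$ in a finite $\epsilon$-net of the unit sphere of $\mathbb R^{m(k+1)}$, play $\alpha\mathbf v$ over $k+1$ steps, last block first. Then play $0$, and let $\eta(\mathbf v)$ be the square root of this last loss divided by $\alpha$. The amplitude $\alpha$ is specified below.
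> 2. Return the first $(\hat A,\hat B)$ in a fixed countable dense subset of $\mathcal S$ that satisfies, for every $\mathbf v$ in the net,
> $$\|\hat{\mathcal C}_{k+1}\mathbf v\|-\epsilon<\eta(\mathbf v)<\sqrt\kappa\,\|\hat{\mathcal C}_{k+1}\mathbf v\|+\epsilon. \tag{6.1}$$

The state at the measurement is $\alpha\,\mathcal C_{k+1}\mathbf v$ plus a remainder. The remainder is bounded in terms of $k$, $\kappa_0$, $W$ and the earlier inputs, independently of $\alpha$. Also $\|x\|\le\sqrt{c_t(x,0)}\le\sqrt\kappa\|x\|+\sqrt\sigma$.

In each experiment we can therefore choose $\alpha$ so large that the true system satisfies (6.1). These are finitely many strict inequalities, so step 2 terminates.

**Lemma 6.1.** *If $\epsilon$ is below a constant, there is a matrix $S$ with $\|S\|,\|S^{-1}\|\le2\sqrt\kappa$ and*
$$\|SAS^{-1}-\hat A\|+\|SB-\hat B\|\lesssim\epsilon.$$

*Proof.* Both systems satisfy (6.1). By the net property and homogeneity, every $\mathbf v$ satisfies
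$$\|\hat{\mathcal C}_{k+1}\mathbf v\|\le\sqrt\kappa\,\|\mathcal C_{k+1}\mathbf v\|+O(\epsilon)\|\mathbf v\|, \tag{6.2}$$
and the same holds with the two systems exchanged. Let $S=\hat{\mathcal C}_k\mathcal C_k^+$. Applying both inequalities to $\mathbf v=(\mathcal C_k^+x,0)$ gives the bounds on $S$ and $S^{-1}$.

For any $\mathbf v$, the vector $\mathbf v-(\mathcal C_k^+\mathcal C_{k+1}\mathbf v,0)$ lies in the kernel of $\mathcal C_{k+1}$. Applying (6.2) to it gives $\|\hat{\mathcal C}_{k+1}-S\mathcal C_{k+1}\|\lesssim\epsilon$.

Since $\mathcal C_{k+1}=[B,A\mathcal C_k]$, we obtain $\|\hat B-SB\|\lesssim\epsilon$ and $\|\hat A\hat{\mathcal C}_k-SA\mathcal C_k\|\lesssim\epsilon$. Multiplying the last matrix on the right by $\mathcal C_k^+S^{-1}$ finishes the proof. $\square$

### 6.2 The algorithm and its guarantee

Run Algorithm 3 with $\epsilon$ a small constant multiple of $G^{-1/2}$. Then run Algorithm 2 for $(\hat A,\hat B)$, with all losses multiplied by $4\kappa$ and with $(16\kappa^3,4\kappa\sigma)$ in place of $(\kappa,\sigma)$.

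**Theorem 6.2.** *If $\psi$ is below a positive constant, this controller satisfies*
$$\mathcal E_T\le O\big((\sigma\psi+GW^2)T\big)+K_0$$
*on every system in $\mathcal S$. Here $K_0<\infty$ depends on the known parameters, including the dimensions, but not on $T$.*

*Proof.* The first phase has a deterministic length $T_0$, and its cost and final state are bounded deterministically.

In the coordinates $x'=Sx$, the true system is $(SAS^{-1},SB)$, which is within $O(\epsilon)$ of $(\hat A,\hat B)$. The perturbations are $Sw_t$. The costs $4\kappa\,c_t(S^{-1}x',u)$ satisfy Assumption 4.1 with parameters $16\kappa^3$ and $4\kappa\sigma$.

Algorithm 2 ignores its first loss, so we may treat $SAx_{T_0}$ as part of its first perturbation. Theorem 5.1 now gives the bound. $\square$

The long-run guarantee thus matches the one for known systems. The identification phase, however, has exponential length.

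## 7 Lower bounds

**Theorem 7.1.** *Let $A$ be normal and $B$ arbitrary, and suppose that*
$$\Psi(A)>\frac{4\pi}{\ln\kappa}+2\nu(A).$$
*For every controller there are costs $\theta_t\|x\|^2+\|u\|^2$ with $\theta_t\in[1,\kappa]$, and a single perturbation $w_0$ with $\|w_0\|\le W$, such that $\|x_t\|$ grows exponentially almost surely.*

Since $\nu(A)\le\sqrt{2\ln\kappa_0}$, this gives the second part of Theorem 1.1.

The result extends to $A=SA'S^{-1}$ with $A'$ normal and $\chi=\|S\|\|S^{-1}\|<\sqrt\kappa$, with $\kappa/\chi^2$ in place of $\kappa$. The adversary simply uses $\|S\|^2\|S^{-1}x\|^2$ in place of $\|x\|^2$.

**Theorem 7.2.** *Let $A$ be normal, let Assumption 4.2 hold, and suppose $\Psi(A)\le\psi_\star/2$. Let $s_\star$ be the largest $s\in(0,1]$ with $\Psi(e^sA)\le\psi_\star$ and $\sigma s^2\Psi(e^sA)\le W^2$. Then*
$$\mathcal V\asymp W^2/s_\star^2.$$

### 7.1 Properties of the score

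Let $q_a(z)=\frac2a\sin^2(\pi z/a)$ on $[0,a]$, extended by zero. This density is $C^1$. Under it, $\varphi_a=q_a'/q_a$ has mean zero and second moment
$$\mathcal I_a=4\pi^2/a^2.$$

We use random oblivious adversaries. Our bounds are uniform over the controller's random seed, so we fix the seed.

Let $U$ be a nonzero spectral subspace of the normal matrix $A$, with orthogonal projection $\Pi$. The perturbations will depend on a hidden vector $\omega\in U$, whose orthonormal coordinates are independent centered translates of such a density. In each construction,
$$x_t=\Phi_t\omega+m_t\qquad(t\ge1),$$
where $\Phi_t$ is a deterministic invertible map of $U$, and $m_t$ is determined by the earlier losses. We use two families of costs, each with independent $\zeta_t\sim q_a$:

- *Multiplicative costs* are $e^{\zeta_t}\|x\|^2+\|u\|^2$, with $a=\ln\kappa$. For these, put $\ell(x)=\ln\|x\|^2$.
- *Additive costs* are $\|x\|^2+\|u\|^2+\zeta_t$, with $a=\sigma>0$. For these, put $\ell(x)=\|x\|^2$.

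The controller knows $u_t$, so in both cases it effectively observes $o_t=\ell(x_t)+\zeta_t$.

Let $\mathsf p_t(\omega,o_{<t})$ be the joint density of $\omega$ and the observations before time $t$. For fixed $o_{<t}$, it is the prior times $\prod_{i<t}q_a(o_i-\ell(x_i))$. It is therefore $C^1$ and compactly supported in $\omega$. The singularity of the logarithm is harmless, since the corresponding factor vanishes near $x_i=0$. Define
$$S_t=-\nabla_\omega\ln\mathsf p_t,\qquad R_t=\Phi_t^{-\top}S_t,\qquad g_t=\Pi\nabla\ell(x_t).$$
Then
$$S_{t+1}=S_t+\varphi_a(\zeta_t)\,\Phi_t^\top g_t, \tag{7.1}$$
and $\zeta_t$ is independent of $(S_t,g_t)$.

Integrating by parts in $\omega$, with $o_{<t}$ fixed, gives
$$\mathbb E\langle R_t,V(x_t)\rangle=\mathbb E\operatorname{div}_UV(x_t). \tag{7.2}$$
This holds for every $C^1$ field $V:\mathbb R^n\to U$ with bounded derivative, provided $R_t$ and $V(x_t)$ are square integrable. It requires no smoothness of the controller.

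**Lemma 7.3 (Hardy inequality).** *Let $\ell(x)=\ln\|x\|^2$ and $R_t\in L^2$. If $\Lambda\succeq0$ acts on $U$ and $\operatorname{tr}\Lambda-2\|\Lambda\|=1$, then*
$$\tfrac14\mathbb E\|g_t\|^2\le\mathbb E\|x_t\|^{-2}\le\mathbb E\|\Lambda R_t\|^2,\qquad \mathbb E\|g_t-\Lambda R_t\|^2\le\mathbb E\|\Lambda R_t\|^2.$$

*Proof.* The first inequality holds because $g_t=2\Pi x_t/\|x_t\|^2$. For $\tau>0$, let $V(x)=\Lambda\Pi x/(\|x\|^2+\tau)$. Then
$$\operatorname{div}_UV=\frac{\operatorname{tr}\Lambda}{\|x\|^2+\tau}-\frac{2\langle\Lambda\Pi x,\Pi x\rangle}{(\|x\|^2+\tau)^2}\ge\frac1{\|x\|^2+\tau}.$$
By (7.2) and Cauchy–Schwarz,
$$\mathbb E\frac1{\|x_t\|^2+\tau}\le\mathbb E\Big\langle\Lambda R_t,\frac{\Pi x_t}{\|x_t\|^2+\tau}\Big\rangle\le\Big(\mathbb E\|\Lambda R_t\|^2\cdot\mathbb E\frac1{\|x_t\|^2+\tau}\Big)^{1/2}.$$
Letting $\tau\to0$ proves the second inequality. Dominated convergence in the middle term then gives
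$$\mathbb E\langle\Lambda R_t,g_t\rangle\ge2\,\mathbb E\|x_t\|^{-2}\ge\tfrac12\mathbb E\|g_t\|^2.$$
Expanding the square proves the last inequality. $\square$

For multiplicative costs, the lemma and (7.1) show inductively that every $S_t$ is square integrable. For additive costs the same holds as long as the states are square integrable, and otherwise the cost is infinite.

### 7.2 Proof of Theorem 7.1

Let $U$ be the subspace for $|\lambda|>1$, and write $A_U=A|_U$. Take $w_0=\omega$, with a prior supported in the ball of radius $W$, and no later perturbations. Then $\Phi_t=A_U^{t-1}$.

The matrix $\Gamma=\ln(A_UA_U^\top)\succ0$ satisfies $\operatorname{tr}\Gamma^{1/2}=\Psi(A)$ and $\|\Gamma^{1/2}\|=\nu(A)$. By (7.1), $A_U^\top R_{t+1}=R_t+\varphi_a(\zeta_t)g_t$. For either family of costs it follows that
$$\mathbb E\,R_{t+1}^\top e^{\Gamma}R_{t+1}=\mathbb E\|R_t\|^2+\mathcal I_a\,\mathbb E\|g_t\|^2. \tag{7.3}$$

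Use multiplicative costs, and apply Lemma 7.3 with
$$\Lambda=\frac{\Gamma^{1/2}}{\Psi(A)-2\nu(A)}. \tag{7.4}$$
The hypothesis gives $4\mathcal I_a\Lambda^2\preceq\Gamma$. Hence
$$\mathbb E\,R_{t+1}^\top e^\Gamma R_{t+1}\le\mathbb E\,R_t^\top(I+\Gamma)R_t.$$
Since $I+\Gamma\prec e^\Gamma$, the sequence $\mathbb E\|R_t\|^2$ decays geometrically. By Lemma 7.3, so does $\mathbb E\|x_t\|^{-2}$.

Markov's inequality and the Borel–Cantelli lemma show that $\|x_t\|$ grows exponentially almost surely. By Fubini's theorem, this remains true for some fixed realization of $\omega$ and $(\zeta_t)$. $\square$

### 7.3 Proof of Theorem 7.2

The upper bound is Theorem 5.1 with $s=s_\star$, together with (5.1). The lower bound rests on the next lemma.

**Lemma 7.4.** *Let $s\in(0,1]$, and let $d$ be the number of eigenvalues of $A$ with $e^{-s}\le|\lambda|\le e^s$. Then:*

- (a) $\mathcal V\ge W^2$;
- (b) $\mathcal V\ge\sigma\Psi(A)/(4\pi)$;
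- (c) $\mathcal V\gtrsim\min\{W^2/s^2,\ \sigma d\sqrt s\}$;
- (d) $\mathcal V\gtrsim W^2\min\{1/s^2,\ d^4\}$.

*Proof.* In each part we may assume that the right side is positive. For (a), multiply a fixed vector of norm $W$ by independent random signs. Then $\mathbb E\|x_{t+1}\|^2\ge W^2$.

For (b), use the construction of Section 7.2 with additive costs, so that $g_t=2\Pi x_t$. Let $X=\sum_{t\le T}\mathbb E\|x_t\|^2$. Summing (7.3) and using $e^\Gamma\succeq I+\Gamma$ gives
$$\sum_{t=2}^T\mathbb E\|\Gamma^{1/2}R_t\|^2\le\mathbb E\|R_1\|^2+4\mathcal I_\sigma X.$$
By (7.2), $\mathbb E\langle\Gamma^{1/2}R_t,\Pi x_t\rangle=\Psi(A)$. Cauchy–Schwarz therefore gives
$$(T-1)^2\Psi(A)^2\le X\big(\mathbb E\|R_1\|^2+4\mathcal I_\sigma X\big),$$
and (b) follows as $T\to\infty$.

For (c) and (d), let $U$ be the subspace of the $d$ eigenvalues in question. Divide time into windows of length $L\le\lceil1/s\rceil$. In each window draw a fresh $\omega$ with coordinates in $[-W/(e\sqrt d),W/(e\sqrt d)]$. At local times $t=0,\dots,L-1$ put $w_t=A^t\omega$, so that $\|w_t\|\le W$.

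Condition on all states and losses up to and including local time $0$. For $1\le t\le L$ we have $\Phi_t=tA_U^{t-1}$, whose singular values lie in $[t/e,et]$. Also $\mathbb E\|S_1\|^2=\pi^2e^2d^2/W^2$. Applying (7.2) to $V(x)=\Pi x$ gives $d^2\le\mathbb E\|R_t\|^2\,\mathbb E\|x_t\|^2$. Hence
$$X:=\sum_{t=1}^L\mathbb E\|x_t\|^2\gtrsim\frac{d^2L^3}{\max_{t\le L}\mathbb E\|S_t\|^2}. \tag{7.5}$$

With additive costs, (7.1) bounds the denominator by $O(d^2/W^2+L^2X/\sigma^2)$. So $X/L\gtrsim\min\{W^2L^2,\sigma d/\sqrt L\}$, and $L=\lceil1/s\rceil$ gives (c).

For (d), part (a) covers $d\le2$. If $d\ge3$, use multiplicative costs and $\Lambda=I/(d-2)$. Lemma 7.3 and (7.1) give
$$\mathbb E\|S_{t+1}\|^2\le\big(1+O(d^{-2})\big)\,\mathbb E\|S_t\|^2.$$
For $L=\min\{\lceil1/s\rceil,d^2\}$, the denominator in (7.5) is thus $O(d^2/W^2)$. This gives $X/L\gtrsim W^2L^2$. $\square$

Now take $s=s_\star$. If $s=1$, part (a) suffices. Otherwise one of the two constraints defining $s_\star$ holds with equality. Splitting the eigenvalues at modulus $e^s$ gives
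$$\Psi(e^sA)\le\sqrt2\,\Psi(A)+2d\sqrt s.$$

If $\Psi(e^sA)=\psi_\star$, then $\Psi(A)\le\psi_\star/2$ forces $d\sqrt s\gtrsim1$, and (d) gives $\mathcal V\gtrsim W^2/s^2$. If $\sigma\Psi(e^sA)=W^2/s^2$, then one of $\sigma\Psi(A)$ and $\sigma d\sqrt s$ is $\gtrsim W^2/s^2$, and (b) or (c) applies. $\square$

## 8 The exact threshold

**Theorem 8.1.** *For every $\kappa>1$ and $\epsilon\in(0,1)$ there is $\nu_0>0$ with the following property. Let $A$ be a normal matrix of any dimension with $\nu(A)\le\nu_0$. Let $B=I$, and let the costs be $\theta_t\|x\|^2+\|u\|^2$ with $\theta_t\in[1,\kappa]$.*

1. *If $\Psi(A)\ge(1+\epsilon)\,2\pi/\ln\kappa$, the conclusion of Theorem 7.1 holds.*
2. *If $\Psi(A)\le(1-\epsilon)\,2\pi/\ln\kappa$, there are a controller and a finite $G$ such that $\mathcal E_T\le G\sum_{t<T}\|w_t\|^2$ for all $T$, $(\theta_t)$ and $(w_t)$.*

In this section, hidden constants depend only on $\kappa$ and $\epsilon$.

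### 8.1 Proof of the lower bound

To gain a factor of two over Theorem 7.1, we add a slowly varying component to $\ln\theta_t$. It lets us use the last inequality of Lemma 7.3.

Keep $U,\omega,\Gamma$ from Section 7.2 and $\Lambda$ from (7.4). Write $\ln\kappa=a+a'$, with $a'>0$ so small that
$$\sqrt{\mathcal I_a}\le(1+\epsilon/2)\,2\pi/\ln\kappa.$$
Divide the times $t\ge1$ into blocks of length $L$. Put $\ln\theta_t=Z+\zeta_t$, where $Z\sim q_{a'}$ is drawn once per block and $\zeta_t\sim q_a$ is drawn at each step, all independently.

Fix a block with local times $0,\dots,L-1$. Reparametrize $\omega$ linearly so that $\Phi_i=A_U^i$ and $S_0=R_0$. Given $\omega$ and the earlier blocks, the first $i$ observations have density
$$\int q_{a'}(z)\prod_{l<i}q_a\big(o_l-z-\ell(x_l)\big)\,dz.$$
This is $C^1$ in $\omega$, so (7.2) and Lemma 7.3 remain valid.

Let $\mathcal G_i$ be generated by $\omega$ and all observations before local time $i$. Differentiating the density in $\omega$ gives
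$$S_i-S_0=\mathbb E\Big[\sum_{l<i}\varphi_a(\zeta_l)\Phi_l^\top g_l\ \Big|\ \mathcal G_i\Big].$$
The $z$-derivative of the integrand integrates to zero, which gives
$$\mathbb E\Big[\varphi_{a'}(Z)-\sum_{l<i}\varphi_a(\zeta_l)\ \Big|\ \mathcal G_i\Big]=0.$$
Multiply the second identity by the $\mathcal G_0$-measurable vector $\Lambda S_0$ and add it to the first:
$$S_i-S_0=\mathbb E\Big[\varphi_{a'}(Z)\Lambda S_0+\sum_{l<i}\varphi_a(\zeta_l)\big(\Phi_l^\top g_l-\Lambda S_0\big)\ \Big|\ \mathcal G_i\Big]. \tag{8.1}$$
The summands are martingale differences when $Z,\zeta_0,\zeta_1,\dots$ are revealed in this order. They are therefore orthogonal to each other and to $S_0$. Square integrability again follows inductively from Lemma 7.3.

Write $\|\cdot\|_2$ for the $L^2$ norm, and put
$$\mu=\|\Lambda S_0\|_2,\qquad\delta=\max_{i\le L}\|S_i-S_0\|_2,\qquad\chi=e^{L\nu_0^2/2}.$$
By normality, $\Lambda$ commutes with $\Phi_l^\top$, whose singular values lie in $[1,\chi]$. Lemma 7.3 gives
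$$\|\Phi_l^\top g_l-\Lambda S_l\|_2\le\chi\|g_l-\Lambda R_l\|_2\le\chi\|\Lambda R_l\|_2\le\chi\|\Lambda S_l\|_2.$$
Hence $\|\Phi_l^\top g_l-\Lambda S_0\|_2\le\chi(\mu+2\|\Lambda\|\delta)$. Conditional expectation contracts $L^2$, so (8.1) implies
$$\delta\le\sqrt{\mathcal I_{a'}}\,\mu+\chi\sqrt{L\mathcal I_a}\,\big(\mu+2\|\Lambda\|\delta\big).$$

Choose $L$ large and then $\nu_0$ small. As $\nu_0\to0$, we have $\chi\to1$ and $\|\Lambda\|\to0$ uniformly in $A$. We can thus ensure
$$\delta\le(1+\epsilon/4)\sqrt{L\mathcal I_a}\,\mu\le\sqrt L\,\big(\Psi(A)-2\nu(A)\big)\mu.$$
By (7.4), this says $\delta^2\le L\,\mathbb E\,R_0^\top\Gamma R_0$. Therefore
$$\mathbb E\,R_L^\top e^{L\Gamma}R_L=\mathbb E\|S_L\|^2\le\mathbb E\|S_0\|^2+\delta^2\le\mathbb E\,R_0^\top(I+L\Gamma)R_0.$$
So the score decays geometrically from block to block. Within a block, $\|R_i\|_2\le\|R_0\|_2+\delta$. We conclude as in Section 7.2. $\square$

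### 8.2 Proof of the upper bound

Take $\nu_0\le1$, so that Assumption 4.2 holds with $k=1$ and $\kappa_0=2$. If $\Psi(A)<\psi_\star$, Theorem 5.1 with $\sigma=0$ proves the claim. Assume therefore that $\Psi(A)\ge\psi_\star$.

**The loss transformation.** Put $a=\ln\kappa$ and $\bar\Psi=(1-\epsilon/2)2\pi/a$. Choose $\eta>0$ with $\bar\Psi\sqrt{1+3\eta}<2\pi/a$. Let $h$ be a smooth, compactly supported function that on $[0,a]$ equals
$$h(t)=\frac{\sqrt{1+3\eta}}{\bar\Psi}\tan\Big(\frac{\bar\Psi\sqrt{1+3\eta}}2\Big(t-\frac a2\Big)\Big).$$
The choice of $\eta$ keeps the poles of the tangent outside $[0,a]$. This is where the threshold enters. Differentiating gives
$$2h'-\bar\Psi^2h^2=1+3\eta\quad\text{on }[0,a]. \tag{8.2}$$

**Parameters.** We use blocks of length $L$, each containing $H$ calibration steps and $L'=L-H-4$ working steps. The parameters are chosen in the order $H,L,\nu_0,s$, and only $s\le\nu_0^2$ depends on $A$.

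Define $U,F,r,Q,D$ as in Section 5, with this $L$, and put $\psi=\operatorname{tr}D^{1/2}$. By normality, the eigenvalues of $D$ are $1-|e^s\lambda|^{-2L}$, where $\lambda$ ranges over the eigenvalues of $A_U$. If $L/H$ is large and $\nu_0,s$ are small, then
$$\|D\|\le3L\nu_0^2\le1,\qquad\psi\ge\psi_\star/2,\qquad\psi^2\le L\,\Psi(e^sA)^2\le L'\bar\Psi^2. \tag{8.3}$$
By decreasing $\nu_0$, we can make $\|D\|$ arbitrarily small and all singular values of $A_U^i$, $i\le L$, arbitrarily close to $1$.

**The controller.** At local time $i$, play $u_i=A^{i+1}(p_{i+1}-p_i)$, where $p_i\in U$ and $p_0=0$. Then
$$x_i=A^i(z+p_i)+v_i,\qquad z=\Pi x_0,\quad v_0=\Pi'x_0,\quad v_{i+1}=Av_i+w_i.$$
The controller learns $y_i=\theta_i\|x_i\|^2$, and $p_i$ may depend on $y_0,\dots,y_{i-2}$. To allow for this delay, set $p_1=p_{H+2}=p_{L-1}=0$. The other probes are as follows.

1. *Calibration, $2\le i\le H+1$.* Let $p_i=b_i\sqrt{y_0}\,\mathbf e$ for a fixed unit vector $\mathbf e\in U$. The $b_i$ are independent and take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Put
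$$\mu_0=\frac2H\sum_{b_i=0}y_i,\qquad\mu_1=\frac2H\sum_{b_i\ne0}y_i,\qquad\rho^2=\frac{y_0\mu_0}{\mu_1-\mu_0}.$$
If the last value is undefined or lies outside $(0,2y_0]$, use $\rho^2=y_0$.
2. *Working steps, $H+3\le i\le L-2$.* Draw independent $p_i\sim\mathcal N(0,\rho^2D^{1/2}/\psi)$. Put $h_i=h(\ln(y_i/(2\rho^2)))$ and $g_i=h_i\,\psi D^{-1/2}p_i$.
3. *Update.* Let $\bar g$ be the average of the $g_i$. Set $\Delta=D\bar g$ and $p_L=-\Delta$. If $\rho=0$, take $\Delta=0$.

The next block starts with error $F(z-\Delta)+\Pi v_L$.

**The drift given $\rho$.** Define
$$\mathcal D=\mathbb E\big[\|z-\Delta\|_{I+Q}^2\,\big|\,z,\rho\big]-\|z\|_Q^2.$$
If $\rho=0$, then $z=0$ and $\mathcal D=0$. Otherwise write $h_i'=h'(\ln(y_i/(2\rho^2)))$. Gaussian integration by parts gives
$$\mathbb Eg_i=2\rho^2\,\mathbb E\big[h_i'\,(A_U^i)^\top\Pi x_i/\|x_i\|^2\big].$$
This has norm $O(\rho)$, since $h_i'$ vanishes unless $\|x_i\|\gtrsim\rho$. The $g_i$ are conditionally independent, and $\|g_i\|_D^2=\psi^2h_i^2\|p_i\|^2$. Expanding the square and using (8.3), we get
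$$\mathcal D\le\|z\|^2+O(\|D\|\rho^2)+\frac1{L'}\sum_i\mathbb E\Big[\bar\Psi^2h_i^2\|p_i\|^2-4\rho^2h_i'\frac{\langle x_i,A^iz\rangle}{\|x_i\|^2}\Big]. \tag{8.4}$$
Since $\rho^2\le2y_0$, we also always have the crude bound
$$\mathcal D\lesssim\|z\|^2+\rho^2\lesssim\|z\|^2+\|v_0\|^2. \tag{8.5}$$

For a sharper bound, normalize $\|z\|=1$. Suppose that $|\rho-1|$, $\|D\|$ and all $\|v_i\|$ are at most $\delta$, and that the singular values of each $A_U^i$ are within $\delta$ of $1$.

By (8.3), the covariance of $p_i$ has trace $\rho^2$ and norm $O(\sqrt\delta)$. So both $\operatorname{Var}\|p_i\|^2$ and $\mathbb E\langle p_i,z\rangle^2$ are $O(\sqrt\delta)$. As $\delta\to0$, it follows that
$$\|p_i\|^2\to1,\qquad\|x_i\|^2\to2,\qquad\langle x_i,A^iz\rangle\to1$$
in $L^1$, at a rate that does not depend on $A$, $H$, $L$ or $i$.

Both $h_i^2$ and $h_i'/\|x_i\|^2$ are uniformly bounded, uniformly Lipschitz functions of $\|x_i\|^2$. Each expectation in (8.4) therefore tends to
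$$\bar\Psi^2h(\ln\theta_i)^2-2h'(\ln\theta_i)=-1-3\eta,$$
by (8.2), uniformly in $\theta_i\in[1,\kappa]$. Fix $\delta=\delta(\kappa,\epsilon)$ so small that $\mathcal D\le-2\eta\|z\|^2$ under these conditions.

**Calibration.** Keep $\|z\|=1$. Suppose that all $\|v_i\|\le\delta'$ and that the singular values are within $\delta'$ of $1$, where $\delta'\le\delta$. Since $v_0\perp z$, we have $1\le y_0\le2\kappa$.

Let $\bar\theta\in[1,\kappa]$ be the mean of $\theta_i$ over the calibration steps. The signs $b_i$ are symmetric and independent of $(\theta_i)$, so
$$\mathbb E\mu_0=\bar\theta+O(\delta'),\qquad\mathbb E\mu_1=\bar\theta(1+y_0)+O(\delta').$$
Both variances are $O(1/H)$. By Chebyshev's inequality, the probability that $|\rho-1|>\delta$ tends to zero as $H\to\infty$ and $\delta'\to0$. On that event we use (8.5). We can thus fix $H$ and $\delta'$, depending only on $\kappa$ and $\epsilon$, so that
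$$\mathbb E[\mathcal D\mid z]\le-\eta\|z\|^2\quad\text{whenever }\max_i\|v_i\|<\delta'\|z\|.$$
Then choose $L$, $\nu_0$ and $s$ to meet the requirements above.

**Summing over blocks.** If $\max_i\|v_i\|\ge\delta'\|z\|$, we apply (8.5) directly. In every case,
$$\mathbb E[\mathcal D\mid z]\le-\eta\|z\|^2+O\big(\max_i\|v_i\|^2\big).$$

Set $w_t=0$ for $t\ge T$. Since $A|_{U'}$ is stable, the sum of $\max_i\|v_i\|^2$ over all blocks is at most a finite multiple of $\sum_{t<T}\|w_t\|^2$. Telescoping with (3.1) bounds the sum of $\mathbb E\|z\|^2$ over all blocks in the same way.

Finally, the expected cost of a block is at most a finite multiple of $\mathbb E\|z\|^2+\max_i\|v_i\|^2$. This proves the claim. $\square$

## 9 Conclusions and Open Questions

When the loss is the only sensor, the square-root entropy $\Psi(A)$ plays the role that entropy plays in the data-rate theorem. It gives a sufficient condition for stabilizing any strongly controllable system. For normal systems it also determines the threshold and the minimax cost up to constants.

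Several questions remain:

- Our lower bounds describe the worst matrix with a given spectrum. A highly non-normal matrix may be easier to control.
- The exact constant is proved only for scaled quadratic costs, full actuation and weakly unstable modes. For general convex costs, our bounds differ in their dependence on $\kappa$ and on the controllability index.
- It would be useful to have an identification phase of polynomial length.
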